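# The distance to instability of a Ginibre system cannot be certified from a record of length proportional to its dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Ecosystems and neural circuits are often reported to lie near an instability, on the evidence of a linear model fitted to a record whose length is a moderate multiple of the number of variables. We ask whether such a record can establish the claim when the interactions are asymmetric.

For the Ornstein–Uhlenbeck process with real Ginibre couplings, it cannot. Fix any coupling strength below the critical one, and any ratio of observation time $T$ to dimension $N$. We construct a second ensemble of stable systems, with bounded drift and stationary covariance, whose eigenvalues all lie as close as desired to the decay rate of an isolated unit. As $N\to\infty$, the total variation distance between the ensemble-averaged laws of the two records tends to zero. The reason is that a normalised Ginibre matrix is asymptotically equal in law to a matrix of arbitrarily small spectral radius plus independent Gaussian noise of arbitrarily small fixed strength.

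The exponent of $N$ is sharp. Suppose that the path is observed continuously, the noise is known, and the drift and covariance are bounded. Then the distance to instability of a Ginibre system can be certified to any fixed precision once $T=N^{1+\delta}$, for any $\delta>0$. For the Gaussian Orthogonal Ensemble (GOE), a large constant ratio $T/N$ already suffices.

## 1 Introduction

The stability boundary of a large interacting system has been a central theme since May's random-matrix model of an ecosystem [2], and many biological systems are thought to operate close to it [3]. The usual test is to record the fluctuations, fit the linear model
$$
dX_t=-AX_t\,dt+\sqrt2\,dB_t,\qquad X_t\in\mathbb R^N, \tag{1}
$$
and read off the distance to instability $r(A)=\min_i\operatorname{Re}\lambda_i(A)$. Here $B_t$ is a standard Brownian motion.

Costa, Hoshisashi, Morone, Rogers and Barucca [1] asked how precisely $r$ can be inferred from $qN$ samples spaced by $\Delta t$. They took $A=I+W$ with random couplings of strength $c$. For GOE couplings, where $r\to1-\sqrt2c$, they derived an approximate boundary in $(c,q,\Delta t)$ beyond which $r$ is resolved. For Ginibre couplings the entries of $W$ are independent $\mathcal N(0,c^2/N)$, and $r\to1-c$. In that case they reported similar behaviour in simulations and left the boundary as an open problem.

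If the matrix is assumed to be Ginibre, estimating $r$ amounts to estimating $c$. The empirical question is whether the record establishes near-criticality without that assumption. We show that, for fixed $c<1$ and $N\to\infty$, it fails to do so at every finite $q$ and $\Delta t$. A Ginibre system with $r\approx10^{-6}$ produces asymptotically the same data as a suitably drawn system with $r\ge0.99$.

Parts of this picture are familiar. Eigenvalues of non-normal matrices can be very sensitive [4], and feedforward networks can imitate slow recurrent ones [5, 6]. Operator theory provides nilpotent approximants made of slowly varying weighted shifts [7], and triangular models of the large-$N$ limit of the Ginibre matrix [8]. Weak noise can move the spectrum of a nilpotent matrix by a macroscopic amount [9, 10]. Those results compare norms, moments or spectra, whereas a limit on inference must control every statistic. Even a perturbation of vanishing Frobenius norm $\eta$ carries relative entropy of order $T\eta^2$, so at $T\asymp N$ it can be neglected only if it is smaller than a single matrix entry.

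We therefore compare whole ensembles. The second-moment method does this for planted signals of bounded rank [11]. Here the planted object is an invariant subspace of dimension proportional to $N$, and the noise is arbitrarily weak. The proof combines harmonic analysis on the Grassmannian, an energy inequality, and the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [12].

## 2 Results

Let $\mathcal C_K$ be the class of stable matrices with $\|A\|\le K$ and stationary covariance $\|\Sigma_\infty\|\le K$. It excludes systems with huge couplings or huge fluctuations. The *record law* of an ensemble is the law of the stationary path $(X_t)_{0\le t\le T}$ when $A$ is drawn from that ensemble. All limits are taken as $N\to\infty$ with the other parameters fixed.

**Theorem 1.** *For every $0<c<1$ there is $K=K(c)$ with the following property. For all $\tau,\rho>0$ there are ensembles $\Pi_N$, supported on the matrices in $\mathcal C_K$ whose eigenvalues all satisfy $|\lambda-1|\le\rho$, such that at $T=\tau N$*
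$$
d_{\rm TV}\big(\text{record law of }\Pi_N,\ \text{record law of the Ginibre ensemble of strength }c\big)\longrightarrow0 .
$$

The theorem concerns the full path with known noise. It therefore also covers the sampled data of [1], with $\tau=q\Delta t$.

Consider any upper confidence bound $\hat r$ such that $\mathbb P_A(r(A)\le\hat r)\ge1-\alpha$ for all $A\in\mathcal C_K$. Theorem 1 shows that on Ginibre data
$$
\mathbb P(\hat r\ge1-\rho)\ge1-\alpha-o(1)\qquad\text{for every }\rho>0 .
$$
No valid procedure improves on the trivial bound $r\le N^{-1}\operatorname{Tr}A\approx1$, however small the true distance $1-c$ is.

Theorem 1 follows from a statement about matrices alone. Let $\gamma=\gamma_N$ be the law of an $N\times N$ matrix $G$ with independent standard real Gaussian entries. For a law $\mu$, let $\mu^\theta$ be the law of
$$
Y=\sqrt\theta\,Z+\sqrt{1-\theta}\,G,\qquad Z\sim\mu\ \text{independent of }G .
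$$

**Theorem 2.** *For all $0<\theta<1$ and $\rho>0$ there are laws $\mu_N$, supported on real matrices of spectral radius at most $\rho\sqrt N$, such that $d_{\rm TV}(\mu_N^\theta,\gamma_N)\to0$.*

Thus measuring all $N^2$ couplings directly, with independent Gaussian errors of fixed relative size, does not help. This remains true for $c>1$, where the Ginibre system is unstable.

The matrices behind Theorem 2 are mostly feedforward. Fix integers $m,\ell$, and put
$$
n=\lfloor N/m\rfloor,\qquad a_j=\min\{1,\ (j-1)/\ell,\ (n+1-j)/\ell\}.
$$
The building block has independent entries
$$
Z_{ij}\sim\begin{cases}
a_j\,\mathcal N(0,1),& j\le n,\ i\le j-2,\\
a_j\,\chi_{N-n+j-1},& j\le n,\ i=j-1,\\
0,& j\le n,\ i\ge j,\\
\mathcal N(0,1),& j>n.
\end{cases} \tag{2}
$$
Its first $n$ coordinates form a nilpotent chain, tapered at both ends. The chain replaces the outermost annulus of the Ginibre spectrum. We repeat the replacement in the remaining Gaussian block, rotate at random, and make a small final correction.

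Slightly longer records remove the obstruction. Given $K$ and $\epsilon>0$, call events $\mathcal E_N$ a *certificate for $r_0$* if
$$
\sup\{\mathbb P_A(\mathcal E_N):A\in\mathcal C_K,\ |r(A)-r_0|>\epsilon\}\longrightarrow0 .
$$
The events may depend on the continuous record of (1) and on independent randomness.

**Theorem 3.** *Fix $\epsilon>0$, a coupling strength $c$, and a sufficiently large $K$.*

*(a) For the GOE with $0<c<1/\sqrt2$, there is $\tau<\infty$ such that at $T=\tau N$ some certificate for $1-\sqrt2c$ has probability tending to one.*

*(b) For the Ginibre ensemble with $0<c<1$ and any $\delta>0$, at $T=N^{1+\delta}$ some certificate for $1-c$ has probability tending to one.*

## 3 Discussion

In the sense of certification, the two ensembles of [1] have different phase diagrams. A GOE system is resolved to any fixed precision at a finite ratio $T/N$. For a Ginibre system and any precision $\epsilon<c$, the required ratio diverges, although more slowly than any power of $N$. A small spread of $\hat r$ across simulations does not detect this, since the ensemble $\Pi_N$ gives $\hat r$ the same asymptotic distribution.

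Records of linear length remain informative. The estimator in Methods recovers $A$ to any fixed accuracy in operator norm when $T/N$ is large. It therefore recovers the robust margin $\min_\omega\sigma_{\min}(A+i\omega)$. Such data can show that a system strongly amplifies perturbations, while leaving open whether any eigenvalue is near the threshold.

The theorems are asymptotic, assume Gaussian couplings, and give no rate of convergence. They also leave the subpolynomial factor undetermined. The certificate in Theorem 3(b) uses traces of powers of order $\log N$, which suggests a threshold of order $N\log N$. We have not proved this.

## 4 Methods

We write $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. "With high probability" means with probability tending to one. Theorem 2 is proved in the Supplementary Information.

**Two standard results.** If $V$ has independent $\mathcal N(0,1/N)$ entries and $j$ is fixed, then with high probability [13]
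$$
\|V^j\|\le j+1+o(1). \tag{3}
$$
Let $F$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment. By [14, Theorem 2.2], its total variation distance from the normal law with the same mean and variance is at most
$$
\frac{2\sqrt5}{\operatorname{Var}F}\,\big(\mathbb E|\nabla F|^4\ \mathbb E\|\nabla^2F\|^4\big)^{1/4}. \tag{4}
$$

**Empirical covariance.** For $A\in\mathcal C_K$, the Lyapunov equation $A\Sigma_\infty+\Sigma_\infty A^\top=2I$ gives $\Sigma_\infty\succeq I/K$ and $\|e^{-tA}\|\le Ke^{-t/K}$. For a unit vector $u$, the covariance operator of $u^\top X$ on $L^2[0,T]$ therefore has bounded norm and trace at most $KT$. Bernstein's inequality and a net of the sphere give, for $T\ge N$,
$$
\Big\|\frac1T\int_0^TX_tX_t^\top dt-\Sigma_\infty\Big\|\le C_K\sqrt{N/T}\quad\text{with probability at least }1-2e^{-N}. \tag{5}
$$
For Ginibre couplings, (3) gives $\|W^j\|\le C((1+c)/2)^j$ for all $j$. Hence $A\in\mathcal C_{K_0(c)}$ with high probability.

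**From a trajectory to one noisy matrix.** We use a stopping argument of a kind familiar from sequential analysis and adaptive composition [15, 16]. Start (1) at $X_0=0$ with $A=I+W$, and set
$$
\mathcal I=\tfrac12\int XX^\top dt,\qquad \mathcal S=-\tfrac12\int(dX+X\,dt)X^\top .
$$
Stop at a fixed time, or earlier if $\|\mathcal I\|$ reaches $\lambda N$. Then append the artificial observation $\mathcal S'=W(\lambda N-\mathcal I)+G(\lambda N-\mathcal I)^{1/2}$. By Girsanov's theorem, the joint likelihood ratio against $W=0$ is
$$
\exp\big(\langle W,\mathcal S+\mathcal S'\rangle-\tfrac12\lambda N|W|^2\big).
$$
It has mean one for every $W$. Consequently $(\mathcal S+\mathcal S')/\lambda N$ is a sufficient statistic with the law of $W+G/\sqrt{\lambda N}$. The stopped path can be generated from this noisy matrix by a Markov kernel that does not depend on $W$.

**Proof of Theorem 1.** We may assume $\tau\ge1$ and $\rho\le1/2$. Run the process from zero for time $(16+\tau)N$. It differs from a stationary path by $e^{-tA}X_0$. By (5), we can choose $\lambda$ so large that early stopping has vanishing probability under the Ginibre ensemble and
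$$
\theta:=c^2/(c^2+\lambda^{-1})\ge1/2 .
$$
Take $\mu_N$ from Theorem 2 and put $A'=I+cZ/\sqrt N$ with $Z\sim\mu_N$. The two noisy matrices are at total variation distance $o(1)$. So are the stopped paths, and hence the unstopped paths.

Testing $Y$ on the top singular vectors of $Z$ gives $\|Y\|\ge\sqrt\theta\|Z\|-O_P(1)$. Also $\|Y\|\le(2+o(1))\sqrt N$ with high probability. We may therefore condition on $\|A'-I\|\le3$. The Schur-form bound for the matrix exponential [17] then gives
$$
\|e^{-tA'}\|\le e^{-t/2}\sum_{k<N}\frac{(4t)^k}{k!}\le16^Ne^{-t/4}.
$$
In both ensembles, with high probability, the covariance of $X_{16N}$ is thus exponentially close to $\Sigma_\infty\succeq I/4$. The last $\tau N$ units of time are within $o(1)$ in total variation of a stationary record. This proves the convergence.

It remains to bound the stationary covariance $\Sigma'$ of $A'$. By (5), $\|N^{-1}\int_0^NXX^\top dt\|\le C(c)$ with high probability for Ginibre records, and therefore for those of $A'$. Let $u$ be a top eigenvector of $\Sigma'$. Given $A'$, the variable $N^{-1}\int_0^N(u^\top X)^2dt$ has mean $\|\Sigma'\|$ and second moment at most $3\|\Sigma'\|^2$. By the Paley–Zygmund inequality it exceeds $\|\Sigma'\|/2$ with probability at least $1/12$. Hence $\|\Sigma'\|\le2C(c)$ with high probability. Conditioning on this event defines $\Pi_N$. ∎

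**An estimator with Gaussian error.** The recursion below is a block version of the decorrelation method of [18]. Let $A\in\mathcal C_K$. Split the record into $J\le N$ blocks of length $\tau_0N$, with empirical covariances $\hat\Sigma_j$. By (5), a constant $\tau_0\ge1$ ensures that $(2K)^{-1}\preceq\hat\Sigma_j\preceq2K$ for all $j$ with high probability. Take $b=J^{-1/2}\le(2K)^{-1}$, and define
$$
E_0=I,\qquad E_j=(I-b\hat\Sigma_j)E_{j-1},\qquad u_t=\frac{b}{\tau_0N}E_{j-1}^\top X_t\ \text{ on block }j .
$$
Then
$$
-\int dX\,u^\top=A(I-E_J)-\sqrt2\int dB\,u^\top .
$$
On the good event, $\|E_j\|\le(1-b/2K)^j$ and $2\int uu^\top dt\prec\sigma^2/N$, where $\sigma^2=9K^2b$. Stop the integral if this last bound is reached. Add to each row an independent Gaussian vector with covariance $\sigma^2/N-2\int uu^\top dt$. The exponential martingale shows that the total noise has independent $\mathcal N(0,\sigma^2/N)$ entries. We obtain an estimator satisfying
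$$
\hat W=W+\sigma G/\sqrt N+O\big(e^{-\sqrt J/2K}\big) \tag{6}
$$
with high probability, uniformly on $\mathcal C_K$. The remainder is measured in operator norm.

**Proof of Theorem 3.** We may assume that $\epsilon$ is small and $\delta\le1$.

(a) Put $a=\sqrt2c$. Fix $k$ such that the mean of $(a-x)^k$ under the semicircle law on $[-a,a]$ exceeds $(2a-\epsilon/4)^k$. Given $\eta>0$, a large constant $J$ makes $\|\hat W-W\|\le\eta$ with high probability. Let $\mathcal E_N$ be the event that $\hat W$ is within $\eta$ of a symmetric matrix of norm at most $a+\eta$, and that
$$
N^{-1}\operatorname{Tr}(a-\hat W)^k\ge(2a-\epsilon/4)^k .
$$
It holds with high probability for the GOE. Conversely, suppose that it holds and $\|\hat W-W\|\le\eta$. Then every eigenvalue of $W$ lies within $3\eta$ of $[-a,a]$. For small $\eta$, the trace condition forces one of them to lie at distance at least $2a-\epsilon/2$ from $a$. Hence $|r-(1-a)|\le\epsilon$.

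(b) Take $J=\lfloor N^\delta/\tau_0\rfloor$, so that $\sigma=O(N^{-\delta/4})$. Put $V=-W/c$, $\hat V=-\hat W/c$, and
$$
F(V)=\operatorname{Tr}\Big(\frac{I+V}2\Big)^k,\qquad k=\lceil16\epsilon^{-1}\log N\rceil .
$$
Fix $\eta\le\epsilon/8$ with $(1+3\eta)^k\le N^{\delta/20}$, and then an integer $p$ with $p+2\le(1+\eta)^p$. Define
$$
\mathcal E_N=\big\{\|\hat V^p\|\le(1+\eta)^p,\ |F(\hat V)|\ge N^{-\delta/8}\big\}.
$$

Call a matrix of bounded norm *tame* if $\|V^p\|\le(1+3\eta)^p$. Then $\|V^j\|\le C(1+3\eta)^j$ for all $j$. The Hessian of $F$ in a direction $H$ is a combination of terms $\operatorname{Tr}V^iHV^jH$, and its Laplacian is the same combination of the terms $\operatorname{Tr}V^i(V^j)^\top$. At tame points, with $\omega=Ck^2N^{\delta/20}$, we thus have
$$
|\nabla F|\le\sqrt N\omega,\qquad\|\nabla^2F\|\le\omega,\qquad|\Delta F|\le N\omega. \tag{7}
$$

If $\|V^p\|>(1+2\eta)^p$, then $\mathcal E_N$ fails with high probability by (6). This covers $r<1-c-\epsilon$. Otherwise, realise the noise in (6) as the endpoint of a matrix Brownian path started at $V$. The path stays tame with high probability, so Itô's formula and (7) give
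$$
F(\hat V)-F(V)=O_P(\sigma\omega)=o_P(N^{-\delta/8}).
$$
If $r>1-c+\epsilon$, every eigenvalue $z$ of $V$ has $\operatorname{Re}z\le1-\epsilon$ and $|z|\le1+2\eta$. Then $|(1+z)/2|^2\le1-\epsilon/4$, so $|F(V)|\le1/N$. Thus $\mathcal E_N$ is a certificate.

For Ginibre couplings, the first condition in $\mathcal E_N$ follows from (3). By Gaussian isoperimetry, $V$ is tame outside an exponentially small event. The polynomial $F$ has nonnegative coefficients, and monomials in independent centred Gaussians are nonnegatively correlated. Keeping only cycles with distinct indices gives
$$
\operatorname{Var}F\ge\tfrac12\sum_{j\ge1}\Big(2^{-k}\tbinom kj\Big)^2\ge\frac1{8k}.
$$
By (4) and (7), $F(V)$ is within $O(k\omega^2/N)$ of a Gaussian in total variation. Hence $|F(V)|\ge2N^{-\delta/8}$ with high probability. ∎

---

# Supplementary Information: proof of Theorem 2

Sections S1–S6 show that the chain (2), after rotation and addition of noise, is contiguous to $\gamma$. Section S7 iterates the construction and strengthens contiguity to convergence in total variation.

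## S1 Model and notation

Let $\|\mu\|_\theta$ be the $L^2(\gamma)$ norm of $d\mu^\theta/d\gamma$. Let $h_\alpha$ be the orthonormal Hermite polynomials, and put $H_d(\mu)=\sum_{|\alpha|=d}(\int h_\alpha\,d\mu)^2$. All our laws have sub-Gaussian tails, so they are determined by their moments, and
$$
\|\mu\|_\theta^2=\sum_{d\ge0}\theta^dH_d(\mu).
$$
We write $\mu_N^\theta\lhd\gamma$ (contiguity) if events of vanishing $\gamma$-probability have vanishing $\mu_N^\theta$-probability. This holds whenever $\|\mu_N\|_\theta$ is bounded.

For an $n\times n$ matrix $M$, let $\mu_M$ be the law of
$$
O\begin{pmatrix}\sqrt N M&G_1\\0&G_2\end{pmatrix}O^\top ,
$$
where $O$ is Haar orthogonal and $G_1,G_2$ are standard Gaussian, all independent. If $M$ is random we also average over $M$. Let $\nu_N$ be the law of (2) after Haar conjugation.

**Proposition 4.** *For every $0<\theta_0<1$ there are $m,\ell$ such that $\nu_N^{\theta_0}\lhd\gamma_N$.*

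Put $\theta_1=\theta_0^{1/4}$. In S2–S6, constants depend only on $\theta_0$, and $N$ is large.

## S2 Planting an annulus

Let $U$ be an $n\times n$ upper triangular matrix with independent entries, standard Gaussian above the diagonal and with $U_{jj}\sim\chi_{N-n+j}$. Let $\Omega$ be an independent Haar matrix in $O(n)$. By Bartlett's decomposition, $U\Omega$ is invariant under left and right rotations, and its singular values are those of an $N\times n$ Gaussian matrix. Put $M_*=U\Omega/\sqrt N$.

**Lemma 5.** *If $2n<N$, then $H_d(\mu_{M_*})\le e^{C\sqrt d}$. In particular $\|\mu_{M_*}\|_{\theta_1}\le C$.*

*Proof.* Under $O(N)$, the $L^2$ space of the Grassmannian of $n$-planes splits into inequivalent, absolutely irreducible spaces $\mathcal K_\kappa$ [19]. They are indexed by partitions with at most $n$ parts. The space $\mathcal K_\kappa$ has highest weight $2\kappa$, so it does not occur in $(\mathbb R^N)^{\otimes j}$ for $j<2|\kappa|$. Let $f_1,\dots,f_D$ be an orthonormal basis of it, and let $\mathcal Z_\kappa(E,F)=\sum_af_a(E)f_a(F)$.

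Let $\mu_{E,F}$ be $\gamma$ conditioned on $ZE=F$. Explicitly, $Z$ maps $E$ to $F$ by a copy of $U\Omega$ and is Gaussian on $E^\perp$. Thus $\int\mu_{E,F}\,dF=\gamma$ and $\int\mu_{E,E}\,dE=\mu_{M_*}$.

For a polynomial $\psi$ of degree at most $d$, put $k(E,F)=\int\psi\,d\mu_{E,F}$. Then $k(E,OE)$ is a polynomial of degree at most $d$ in $O$. Hence $k(E,\cdot)$ lies in the sum of the $\mathcal K_\kappa$ with $2|\kappa|\le d$. Reproducing its value at $F=E$ gives
$$
\int\psi\,d\mu_{M_*}=\sum_{2|\kappa|\le d}\int\psi\,\chi_\kappa\,d\gamma,\qquad\chi_\kappa(Z)=\int\mathcal Z_\kappa(E,ZE)\,dE .
$$

Now $\chi_\kappa=\operatorname{Tr}P$, where $P_{ab}(Z)=\int f_a(ZE)f_b(E)\,dE$. Replacing $Z$ by $OZ$ preserves $\gamma$ and multiplies $P$ by the representation matrix of $O$. Schur orthogonality and Bessel's inequality give
$$
\mathbb E\chi_\kappa^2=D^{-1}\mathbb E|P|^2\le D^{-1}\,\mathbb E\int\sum_af_a(ZE)^2\,dE=1 .
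$$
There are at most $e^{C\sqrt d}$ partitions with $|\kappa|\le d/2$. ∎

## S3 From the annulus to the chain

Let $\alpha_1,\dots,\alpha_n$ be independent of each other and of $U$, with $\alpha_j$ distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-j+1}$. Put $\beta_j=(1-\alpha_j^2)^{1/2}$ and $\alpha_0=-1$. For $j<n$, let $J_j$ act on coordinates $(j,j+1)$ by $\left(\begin{smallmatrix}\alpha_j&\beta_j\\\beta_j&-\alpha_j\end{smallmatrix}\right)$. Let $J_n$ multiply the last coordinate by $\alpha_n=\pm1$. Then $Q=J_n\cdots J_1$ is the Hessenberg model of a Haar matrix [20]. Let $S$ be the cyclic shift given by $Se_j=e_{j-1}$ and $Se_1=\alpha_ne_n$.

**Lemma 6.** *The matrices $U\Omega$ and $UQ$ can be coupled so that they are conjugate by an orthogonal matrix fixing $e_1$. Moreover $\det Q=\det S$, and $\|Q-S\|_1\le C\log^2n$ with probability at least $1/2$.*

*Proof.* We use induction on $n$ at fixed $N$; the case $n=1$ is immediate. Write $\Omega=(1\oplus\Omega')J_1(1\oplus O)$ with independent Haar matrices $\Omega',O$. Conjugating $U\Omega$ by $1\oplus O$ gives
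$$
\begin{pmatrix}U_{11}&g^\top\\0&OU'\Omega'\end{pmatrix}J_1 .
$$
Here $g$ is an independent standard Gaussian vector, and the lower block has the law of $U\Omega$ in size $n-1$. The conjugation supplied by induction fixes $e_1$ and $e_2$, so it commutes with $J_1$. That conjugation, and factoring out $J_n\cdots J_2$, only rotate $g$. This proves the first claim.

Both determinants equal $(-1)^{n-1}\alpha_n$. The nonzero entries of $Q$ are
$$
Q_{j-1,j}=\beta_{j-1},\qquad Q_{ij}=-\alpha_i\,\beta_j\cdots\beta_{i-1}\,\alpha_{j-1}\quad(i\ge j).
$$
Put $\sigma=\sum_{j=0}^n\alpha_j^2$, so that $\mathbb E\sigma\le2+\log n$. The diagonal and superdiagonal of $Q-S$ each have nuclear norm at most $\sigma$, and the corner of $S$ contributes $1$.

Split the strict lower triangle of $Q$ dyadically into $\lceil\log_2n\rceil$ families of rectangles, each family having disjoint rows and disjoint columns. A rectangle $I\times I'$ has rank one and norm at most $(\sum_I\alpha_i^2\sum_{I'}\alpha_{j-1}^2)^{1/2}$. Each family therefore contributes at most $\sigma$. Markov's inequality completes the proof. ∎

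Let $D=\operatorname{diag}(a_1,\dots,a_n)$. Since $a_1=0$, the matrix $USD$ is exactly the leading block of (2). It does not depend on the $\alpha_j$.

## S4 Overlap of two planted subspaces

For an orthonormal $n$-frame $V$, let $f_{V,M}$ be the density of $Y$ relative to $\gamma$ when $ZV=\sqrt NVM$ and $Z$ is Gaussian on the complement of $V$. Take two frames, and put
$$
R=V^\top V',\qquad\tilde R=R(I-\theta^2R^\top R)^{-1}.
$$
Let $Z,Z'\sim\gamma$ have correlation $\theta$. By Bayes' rule, $\int f_{V,M}f_{V',M'}\,d\gamma$ is the joint density of $(ZV,Z'V')$ divided by the product of its marginals, evaluated at $\sqrt N(VM,V'M')$. The rows of this pair have covariance $\left(\begin{smallmatrix}I&\theta R\\\theta R^\top&I\end{smallmatrix}\right)$.

For independent uniform frames, $R$ has density proportional to $\det(I-R^\top R)^{\kappa N/2}$ on $\|R\|<1$, where $\kappa=1-(2n+1)/N$. Weighting by $\int f_{V,M}f_{V',M'}\,d\gamma$ therefore gives $R$ a density proportional to $e^{-N\Phi}$, with
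$$
\begin{aligned}
\Phi(R)={}&-\tfrac\kappa2\log\det(I-R^\top R)+\tfrac12\log\det(I-\theta^2R^\top R)-\theta\operatorname{Tr}(\tilde R^\top M^\top RM')\\
&+\tfrac{\theta^2}2\operatorname{Tr}(M^\top M\tilde RR^\top)+\tfrac{\theta^2}2\operatorname{Tr}(M'^\top M'R^\top\tilde R).
\end{aligned}
$$
Call $M$ *admissible* if $\|M\|^2\le1+\zeta$ and $\|MM^\top-M^\top M\|\le\zeta$.

**Lemma 7.** *There is $\zeta>0$, depending only on $\theta_1$, with the following property. If $n\le\zeta N$, $\theta\le\theta_1$, and $M,M'$ are admissible, then under the density proportional to $e^{-N\Phi}$ we have $\mathbb E(u^\top Rv)^2\le C/N$ for all unit vectors $u,v$.*

*Proof.* We first confine $R$ to a small ball and then use convexity there. Until the last paragraph, constants do not depend on the small number $\zeta$.

*Restoring force.* Condition on the singular vectors of $R$. Express $M$ in the left singular basis and $M'$ in the right one. The singular values $s_i$ have density proportional to $e^{-N\Phi}\prod_{i<j}|s_i^2-s_j^2|$. Put
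$$
g(s)=\frac s{1-\theta^2s^2},\qquad P_{ij}=M_{ij}M'_{ij},\qquad v_j=\tfrac12(M^\top M+M'^\top M')_{jj}.
$$
Then
$$
\Phi=\sum_j\Big[-\tfrac\kappa2\log(1-s_j^2)+\tfrac12\log(1-\theta^2s_j^2)+\theta^2v_js_jg(s_j)\Big]-\theta\sum_{i,j}P_{ij}s_ig(s_j).
$$
Admissibility gives $v_i\le1+\zeta$, $\sum_j|P_{ji}|\le v_i$ and $\sum_j|P_{ij}|\le v_i+\zeta$. Bounding every singular value by $s_{\max}$, we find at $s=s_i$ that
$$
\partial_i\Phi\ge\frac{\kappa s}{1-s^2}-\theta^2g-\theta(1-\theta)v_i(g+sg')-\zeta g-C(s_{\max}-s).
$$
Now
$$
\frac s{1-s^2}-\theta^2g\ge\frac{(1-\theta^2)s}{(1-\theta^2s^2)^2},\qquad g+sg'=\frac{2s}{(1-\theta^2s^2)^2}.
$$
Also $\kappa\ge1-3\zeta$ and $1-\theta^2-2\theta(1-\theta)=(1-\theta)^2$. Hence, for some $c_0>0$,
$$
\partial_i\Phi\ge c_0s_i-C(s_{\max}-s_i). \tag{8}
$$

*Confinement.* Define $x>s_{\max}^2$ by $\sum_iy_i=n/\sqrt\zeta$, where $y_i=(x-s_i^2)^{-1}$. Put $w_i=y_i^2/\sum_jy_j^2$. Then $x\le2$ and $\partial_ix=2s_iw_i$. Cauchy–Schwarz gives $\sum_iw_i(x-s_i^2)\le\sqrt\zeta$. Since $s_i(s_{\max}-s_i)\le x-s_i^2$, (8) yields
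$$
\sum_is_iw_i\,\partial_i\Phi\ge c_0x-C\sqrt\zeta .
$$
Direct calculation gives
$$
\partial_iw_i=4s_iw_i\Big[(1-2w_i)y_i+w_i\sum_jw_jy_j\Big]\le\frac{8w_in}{\sqrt\zeta},
$$
$$
\sum_{i<j}\frac{s_i^2w_i-s_j^2w_j}{s_i^2-s_j^2}\le\frac{x\sum_{i<j}y_iy_j(y_i+y_j)}{\sum_jy_j^2}\le\frac{2n}{\sqrt\zeta}.
$$
Integrate by parts along the vector field $h(x)s_iw_i$, where $h(x)=e^{N\sqrt\zeta x}$. There are no boundary terms, because the field vanishes at $s_i=0$ and the density vanishes at $s_i=1$. We get
$$
N\,\mathbb E\big[h(x)(c_0x-C\sqrt\zeta)\big]\le\mathbb E\big[2h'(x)+13\,h(x)\,n/\sqrt\zeta\big]\le15N\sqrt\zeta\ \mathbb Eh(x).
$$
Thus $\mathbb E[h(x)(x-x_0)]\le0$ with $x_0=C\sqrt\zeta$. It follows that
$$
\mathbb P(\|R\|^2\ge2x_0)\le h(x_0)/h(2x_0)=e^{-N\sqrt\zeta x_0}. \tag{9}
$$

*Convexity.* Twice the quadratic part of $\Phi$ at $0$ is
$$
(\kappa-\theta^2)|R|^2-2\theta\langle MR,RM'\rangle+\theta^2\big(|MR|^2+|RM'^\top|^2\big)\ge\big((1-\theta)^2-5\zeta\big)|R|^2 .
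$$
Here we used $|RM'^\top|^2\ge|RM'|^2-\zeta|R|^2$. For each $k\ge2$, the part of degree $2k$ is a sum of at most five traces with bounded coefficients. Its Hessian has norm at most $Ck^2\|R\|^{2k-2}$.

Fix $\zeta$ so small that $\nabla^2\Phi\succeq(1-\theta_1)^2/2$ on the convex set $\|R\|^2\le2x_0$. Since $\Phi$ is even, the Brascamp–Lieb variance inequality [21] bounds the conditional second moment of $u^\top Rv$ on this set by $2/((1-\theta_1)^2N)$. The complement is controlled by (9). ∎

## S5 Cost of deforming the planted block

**Lemma 8.** *Let $n\le\zeta N$. Let $(M_t)_{0\le t\le1}$ be a random, piecewise smooth path of admissible matrices with $\|\dot M_t\|_1\le\Lambda$. Then, for $\theta\le\theta_1$ and $b>0$,*
$$
\|\mu_{M_1}\|^2_{\theta e^{-b}}\le\|\mu_{M_0}\|_\theta^2\,\exp(C\theta\Lambda^2/b).
$$

*Proof.* We add noise while moving along the path. At parameter $\theta_t=\theta e^{-bt}$, define
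$$
L_t=\mathbb Ef_{V,M_t},\qquad u_t=\sqrt{\theta_tN}\ \mathbb E\big[V\dot M_tV^\top f_{V,M_t}\big].
$$
Let $\nabla^*$ be the adjoint of the gradient in $L^2(\gamma)$. The Fokker–Planck equation reads $\partial_tL=\nabla^*u-\frac b2\nabla^*\nabla L$. With norms in $L^2(\gamma)$,
$$
\frac d{dt}\|L\|^2=2\langle\nabla L,u\rangle-b\|\nabla L\|^2\le\|u\|^2/b .
$$
Expand $\|u\|^2$ and $\|L\|^2$ using two independent copies of $(V,M_t)$. For unit vectors $p,q,p',q'$,
$$
\langle Vpq^\top V^\top,\ V'p'q'^\top V'^\top\rangle=(p^\top Rp')(q^\top Rq').
$$
Lemma 7, Cauchy–Schwarz and the singular value decompositions of the two velocities give $\|u\|^2\le C\theta\Lambda^2\|L\|^2$. Grönwall's inequality finishes the proof. ∎

Take $\ell=\lceil4/\zeta\rceil$. Choose $m\ge1/\zeta$ so large that the event
$$
\mathcal G=\{\|U/\sqrt N-I\|\le\zeta/10\}
$$
fails with exponentially small probability. This is possible because the off-diagonal part of $U$ has expected norm at most $2\sqrt n$, and each $U_{jj}$ concentrates near $\sqrt{N-n+j}$. Let $\nu_N'$ be $\nu_N$ conditioned on $\mathcal G$.

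Condition $UQ$ on $\mathcal G$ and on the event of Lemma 6. The resulting planted law is at most $4\mu_{M_*}$, so its norm is bounded by Lemma 5. Move $Q$ to $S$ along a shortest geodesic in $O(n)$. Its nuclear length is at most $\frac\pi2\|Q-S\|_1$. Then move $S$ linearly to $SD$, which has nuclear length at most $2\ell$.

Every matrix $C_t$ on this path is a contraction with $\|C_tC_t^\top-C_t^\top C_t\|\le2/\ell$; this is the purpose of the taper. Hence $UC_t/\sqrt N$ is admissible. Apply Lemma 8 with $e^{-b}=\theta_1$ and $\Lambda=C\log^2N$. We obtain
$$
H_d(\nu_N')\le C\,\theta^{-d}\exp(C\theta\log^4N)\qquad\text{for all }d\text{ and all }0<\theta\le\sqrt{\theta_0}. \tag{10}
$$

## S6 Interpolation in $1/N$

The bound (10) still grows with $N$. Following the idea of [12], we use it only at sizes polynomial in $d$, and extrapolate to larger sizes. Fix $d\ge1$, and let $N\ge N_0:=C_0d^2$ with $C_0$ large.

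**Removing the conditioning.** The bound $|h_\alpha(Z)|\le(1+|Z|)^d$ shows that the vector $(h_\alpha)_{|\alpha|=d}$ has $L^2(\nu_N)$ norm at most $N^{Cd}$. Since $\mathcal G$ fails with exponentially small probability, Cauchy–Schwarz gives
$$
\big|H_d(\nu_N)^{1/2}-H_d(\nu_N')^{1/2}\big|\le1. \tag{11}
$$

**Invariant coordinates.** Let $\mathsf T$ be the mean under $\nu_N$ of the Wick-ordered tensor $Z^{\otimes d}$, so that $H_d(\nu_N)=|\mathsf T|^2/d!$. This tensor is $O(N)$-invariant. It therefore lies in the span of the tensors $e_\pi$ that identify its $2d$ indices according to a pairing $\pi$. Such coordinates were used for inference in [22].

The Gram matrix of the $e_\pi$ has diagonal $N^d$, nonnegative entries, and row sums
$$
N(N+2)\cdots(N+2d-2)\le\tfrac32N^d .
$$
Its spectrum lies in $[\frac12N^d,\frac32N^d]$. Hence $H_d(\nu_N)$ is within a factor two of
$$
\tilde H_d(N)=\frac1{d!\,N^d}\sum_\pi t_\pi^2,\qquad t_\pi=\langle\mathsf T,e_\pi\rangle .
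$$

**Polynomial dependence.** We may compute $t_\pi$ in the basis of (2). It is a sum, over $d$ indices, of products $\prod_{ij}\mathbb E\,\mathrm{He}_{k_{ij}}(Z_{ij})$, where $\mathrm{He}_k$ is the monic Hermite polynomial.

All entries other than the $\chi$ variables are symmetric, so in a nonzero term they have even multiplicity. Every index occurs an even number of times. The $\chi$ entries of odd multiplicity thus form a subgraph of a path with all degrees even, and such a subgraph is empty. Only even moments of $\chi$ variables occur, and these are polynomials in the number of degrees of freedom.

Group the terms by the order and coincidences of the indices, by which indices exceed $n$, by the exact positions of those in the first or last $\ell$ sites of the chain, and by which sites in the chain are consecutive. Each group is a binomial coefficient in $N-n$ times the sum of a polynomial over nonnegative gaps of prescribed total $n-O(\ell+d)$. For $N\ge N_0$, this is a polynomial in $(n,N)$.

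On each residue class modulo $m$, $n$ is affine in $N$. There $\tilde H_d$ is a polynomial in $N$ divided by $N^d$. Taking $\theta=\log^{-4}N$ in (10), and using (11), shows that $\tilde H_d=O_d(\log^{4d}N)$. Positive powers of $N$ must therefore cancel. So $\tilde H_d(N)=P(1/N)$ for a polynomial $P$ of degree at most $d$.

**Extrapolation.** Markov's inequality for polynomials gives $\sup|P'|\le2d^2N_0\sup|P|$ on $[0,1/N_0]$. Every point of this interval lies within $(4d^2N_0)^{-1}$ of some $1/N$, with $N$ in the residue class and $N_0\le N\le Cd^4$. Thus $\sup|P|$ is at most twice its maximum over these points. By (10) and (11),
$$
H_d(\nu_N')\le C\,\theta_0^{-d/2}\exp\big(C\log^4(d+2)\big)
$$
for all $N\ge N_0$. For $N<N_0$, the same bound follows directly from (10).

Multiplying by $\theta_0^d$ and summing shows that $\|\nu_N'\|_{\theta_0}$ is bounded. Since $d_{\rm TV}(\nu_N,\nu_N')\to0$, Proposition 4 follows. ∎

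## S7 From contiguity to total variation

Fix $\theta<\theta_0<1$ and $\rho>0$. It suffices to prove the following: for every $\eta>0$, every subsequence has a further subsequence along which some law with the required support achieves distance at most $\eta$. We therefore pass to subsequences freely.

**Iteration.** Replace the block $G_2$ in $\nu_N$ by a sample of $\nu_{N-n}$, and continue for $k$ steps. Call the result $\bar\mu_N$. At each level, the noisy matrix is obtained from its noisy lower block by a fixed Markov kernel. Kernels preserve contiguity, so Proposition 4 and induction give $\bar\mu_N^{\theta_0}\lhd\gamma$.

The nonzero eigenvalues of $Z\sim\bar\mu_N$ are those of the innermost Gaussian block $G_*$, which has size $(1-1/m)^kN+O(1)$. By (3), a fixed large $k$ makes the spectral radius less than $\frac12\rho\sqrt N$ with high probability.

The remaining discrepancy is carried by traces, and we now correct it. For a real noncommutative polynomial $p$, put
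$$
\xi_p(Y)=\operatorname{Tr}p(Y/\sqrt N,Y^\top/\sqrt N)-\mathbb E_\gamma\operatorname{Tr}p .
$$

**Gaussian limits.** Under both $\gamma$ and $\bar\mu_N$, traces of words in $Z/\sqrt N$, $G/\sqrt N$ and their transposes have bounded variance. After centring they are jointly asymptotically Gaussian. To see this, remove the rotations and write each $\chi$ variable as the norm of a Gaussian vector, smoothed inside the unit ball. Any linear combination of traces then has gradient $O(1)$ and Hessian $O(N^{-1/2})$ in $L^4$, so (4) applies.

Let $\mathcal H$ be the Hilbert space spanned by the limits of the $\xi_p$ under $\gamma$. Traces of nonempty words that are inequivalent under rotation and transposition have linearly independent limits. Indeed, in the top degree they contain different monomials indexed by distinct vertices. Let $\mathcal H_d$ be the orthogonal complement of the traces of degree less than $d$ among those of degree at most $d$. Each $\mathcal H_d$ is finite-dimensional.

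By Wick's formula [23], $\mathbb E[\xi_p(Y)\mid Z]$ is $N$ times a polynomial in $1/N$ and the normalised traces of $Z/\sqrt N$. Traces of the top degree $d$ enter linearly, multiplied by $\theta^{d/2}$. Linearising about the Ginibre values defines an operator $\Theta$ such that
$$
\mathbb E[\xi_p(Y)\mid Z]=\xi_{\Theta p}(Z)+o_P(1), \tag{12}
$$
provided that the $\xi_q(Z)$ of lower degree are tight. This operator is triangular. It is also symmetric on $\mathcal H$, because $(Z,Y)$ is exchangeable when $Z\sim\gamma$. Hence $\Theta=\theta^{d/2}$ on $\mathcal H_d$, and $\mathcal H_d$ lies asymptotically in the $d$-th Wiener chaos.

Under $\bar\mu_N$, the $\xi_p(Y)$ are tight by contiguity. Induction on the degree in (12) shows that the $\xi_p(Z)$ are tight too. So $Z/\sqrt N$ has the same limiting normalised traces as a Ginibre matrix: those of a circular element $z$, with trace $\varphi$.

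The conditional covariances of the $\xi_p(Y)$ given $Z$ are polynomials in $1/N$ and these normalised traces. They therefore have their Ginibre limit $I-\Theta^2$. In an orthonormal polynomial basis of $\mathcal H$, we conclude that
$$
\xi(Y)\Rightarrow x+e,\qquad x\sim\mathcal N(\bar x,\Gamma),\qquad e\sim\mathcal N(0,I-\Theta^2).
$$
Here $x$ is the limit of the conditional means, and $e$ is independent of $x$. By contiguity, the limit law is absolutely continuous with respect to $\mathcal N(0,I)$. The Feldman–Hájek theorem [24] then says that $\bar x\in\mathcal H$ and that $\Gamma-\Theta^2$ is Hilbert–Schmidt.

**Traces determine the distance.** Suppose that $\mu_N$ is conjugation-invariant, that $\mu_N^{\theta_0}\lhd\gamma$, and that $\xi(Y)\Rightarrow\mathcal L$ under $\mu_N^\theta$. We claim that
$$
\limsup d_{\rm TV}(\mu_N^\theta,\gamma)\le d_{\rm TV}(\mathcal L,\mathcal N(0,I)). \tag{13}
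$$

The densities of $\mu_N^{\theta_0}$ are uniformly integrable. Truncate them, add the remaining noise, and discard the chaoses of high degree. For any $\varepsilon>0$, this puts the density $L_N$ of $\mu_N^\theta$ within $\varepsilon$, in $L^1(\gamma)$, of an invariant polynomial of bounded degree and bounded $L^2$ norm.

Such a polynomial is a polynomial in finitely many $\xi_p$. Its coefficients are bounded, since their Gaussian limit is nondegenerate. Along a subsequence we may replace it by a fixed polynomial $f(\xi)$. Choose a continuous function $s$ with $|s|\le1$ and $t\,s(t)\ge|t|-\varepsilon$. Then
$$
\mathbb E_\gamma|L_N-1|\le\mathbb E_\gamma[(L_N-1)\,s(f-1)]+3\varepsilon+o(1).
$$
The limit of the first term on the right is at most $2d_{\rm TV}(\mathcal L,\mathcal N(0,I))$. This proves (13).

**Corrections that preserve the spectral bound.** Let $p_1$ be a noncommutative polynomial and $p_2$ a polynomial in one variable. Modify $Z$ in two ways:

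1. Add $N^{-1/2}p_2(G_*^\top/\sqrt N)$ to the block $G_*$.
2. Conjugate the result by $\exp\big(N^{-1}p_1(Z/\sqrt N,Z^\top/\sqrt N)\big)$.

By (3), the new matrix $Z'$ has spectral radius at most $\rho\sqrt N$ with high probability. Also $|Z'-Z|=O_P(1)$, so its noisy law at $\theta_0$ is still contiguous to $\gamma$. Taylor expansion gives $\xi_p(Y')-\xi_p(Y)\to h(p)$, where $h$ depends linearly on $(p_1,p_2)$. Gaussian integration by parts in $G$ bounds $|h(p)|$ by a constant times the conditional standard deviation of $\xi_p$, so $h\in\mathcal H$. These statements remain true if the finitely many coefficients of $p_1,p_2$ are tight random variables independent of $G$.

**Lemma 9.** *The shifts $h$ obtained in this way are dense in $\mathcal H$.*

*Proof.* For $F=\xi_p$, let $g_F$ be the cyclic derivative of $\Theta p$, defined by $d\operatorname{Tr}\Theta p=\operatorname{Tr}(g_F\,dz)$. Inner products of the $g_F$ in $L^2(z)$ are limits of Gaussian Dirichlet forms. Hence the spaces $\mathcal H_d$ have orthogonal images, and
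$$
\|g_F\|^2=d\,\theta^d\|F\|^2\qquad(F\in\mathcal H_d).
$$
So $F\mapsto g_F$ extends to an injective bounded map on $\mathcal H$.

Let $\bar\partial$ be the free difference quotient with respect to $z^*$ [23]. In the Fock space $L^2(z)$, the operator $\bar\partial^*\bar\partial$ counts the letters $z^*$. Its kernel is the closed span of $1,z,z^2,\dots$. For $F\in\mathcal H_d$, $g_F$ has degree less than $d$. The factor $\theta^d$ therefore puts every $g_F$ in the domain of $\bar\partial$.

Suppose that $F$ is orthogonal to all the shifts. By (12), conjugation produces the shift $h(F)=\varphi(g_F[p_1,z])$. Hence $[g_F,z]=0$. Applying $\bar\partial$ gives
$$
(z\otimes1-1\otimes z^{\rm op})\,\bar\partial g_F=0 .
$$

The operator on the left is injective. Indeed, $z$ has trivial kernel, so $z\otimes(z^{\rm op})^{-1}$ is affiliated with a finite von Neumann algebra. By the rotation invariance of $z$, its eigenspaces for the eigenvalues of modulus one all have the same von Neumann dimension. They are linearly independent and infinitely many, so that dimension is zero.

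Thus $g_F$ lies in the closed span of the powers of $z$. The trace $\xi_{z^j}$ belongs to $\mathcal H_j$ and has image $j\theta^{j/2}z^{j-1}$. It follows that $F=\sum_jb_j\xi_{z^j}$. Finally, the choice $p_1=0$, $p_2(t)=t^{i-1}$ shifts $\xi_{z^j}$ by $j\theta^{j/2}(1-1/m)^{kj}\delta_{ij}$. Every $b_i$ therefore vanishes. ∎

**Choice of the correction.** The operators $\Gamma$ and $\Gamma_0=\Theta^2$ are compact. Let their eigenpairs be $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, and let a superscript $t$ denote truncation of the eigenvalues at $t$. Then
$$
\|\Gamma^t-\Gamma_0^t\|_{\rm HS}^2=\sum_{i,j}(\lambda_i\wedge t-\lambda_j'\wedge t)^2\langle u_i,u_j'\rangle^2\longrightarrow0\qquad(t\downarrow0).
$$
This follows by dominated convergence, since $\Gamma-\Gamma_0$ is Hilbert–Schmidt. Let $y\sim\mathcal N(0,\Gamma_0-\Gamma_0^t)$ be independent of everything else, and put
$$
h=-\bar x-\sum_{\lambda_i>t}\big(1-\sqrt{t/\lambda_i}\big)\langle x-\bar x,u_i\rangle\,u_i+y .
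$$
Then $x+h+e\sim\mathcal N(0,I+\Gamma^t-\Gamma_0^t)$. For small $t$, this is within $\eta/2$ of $\mathcal N(0,I)$ in total variation.

The shift $h$ involves finitely many vectors and finitely many linear functionals of $x$. Approximate the vectors by attainable shifts, using Lemma 9. Approximate the functionals by polynomial ones, which by (12) are computed from $Z$. The error in $h$ can be made arbitrarily small in mean $\mathcal H$-norm. Since $e$ has covariance at least $1-\theta$, we can keep the resulting change in the law of $x+h+e$ below $\eta/2$.

Let $\mu_N$ be the law of the corrected matrix. By (13), $\limsup d_{\rm TV}(\mu_N^\theta,\gamma)\le\eta$. Conditioning on spectral radius at most $\rho\sqrt N$ changes this distance by $o(1)$. This proves Theorem 2. ∎
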